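# A SHORT PROOF OF THE SAMPLE COST OF MODEL COMPARISON IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations does it take to decide which of two known distributions on $N$ outcomes is closer to an unknown one? Anonymous (2026) proved that, for any approximation factor below 3 in total variation (TV) and small fixed additive error, the answer is $\Theta(N/\log N)$. We give a short, elementary proof of the whole theorem. The hard instances are explicit: their weights are the roots of one polynomial, and Lagrange's formula matches their moments. Rejection sampling then produces the observations from a table of coins whose law does not depend on the correct answer. The argument needs no duality, transport bounds, or Poisson sampling. We also prove the matching upper bound directly, using only the time at which each outcome first appears.

## 1 Introduction

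An evaluator holds two probability models and a sample from a population that may follow neither. How large must the sample be for her to pick a model nearly as good as the better one? If she accepts three times the smaller TV error, plus a fixed additive term, a bounded sample is enough (Yatracos, 1985; Devroye & Lugosi, 2001). For any smaller factor, the sample must grow with the number $N$ of outcomes (Bousquet et al., 2019; Aamand et al., 2026). Anonymous (2026) determined the rate to be $N/\log N$.

Their lower bound begins with two laws for the weight of an outcome and corrects them until about $\log N$ moments agree. The correction uses size biasing, Markov's polynomial inequality, the Hahn–Banach and Riesz theorems, and a rescaling controlled in Wasserstein distance. The observations are then compared in a Poisson model, and the comparison is transferred to a fixed sample size. Their upper bound invokes the estimator of Jiao et al. (2018).

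Our proof starts from an observation about the two initial laws. Their difference is proportional to $1/S'$ on the four roots of a quartic $S$. Giving $S$ the further roots $K,4K,\dots,L^2K$ matches $L$ further moments. For a large constant $K$, it barely changes the laws, whatever the value of $L$. This one formula replaces the entire correction.

We then work with a fixed sample size throughout. Each outcome receives a row of coins with bias proportional to its weight. Matching $L$ moments means that the first $L$ coins of every row reveal nothing about the better model, and these coins suffice to generate order $N/\log N$ observations.

Sections 3–5 contain the complete lower bound, which uses only Lagrange interpolation and the probability inequalities of Markov and Chebyshev. Appendix A constructs the estimator for the upper bound from two textbook facts, stated there.

**Connections to prior work.** The theorem is due to Anonymous (2026). From that paper we keep the candidates and initial laws, which adapt Bousquet et al. (2019), and the use of independent weights followed by concentration and normalization. Our coin table develops the thinning idea of their Lemma 3 and the count of repeated visits in their Proposition 5. We reprove everything we use from their paper. Moment-matched priors are a standard tool for such lower bounds (Cai & Low, 2011; Wu & Yang, 2016).

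Explicit moment matching also has precedents. Canonne et al. (2022, Appendix B) place two laws on the roots of a polynomial with a Chebyshev factor, dividing the roots by the sign of the derivative. Taking the nodes to be squares together with a few extra points, and estimating the weights by factorials, comes from the dual polynomials of Špalek (2008), who built on work of Szegedy, and of Bun & Thaler (2013). Our step is to recognize that the initial laws have this form, so that square nodes extend them directly.

The $N/\log N$ rate for estimating TV is due to Valiant & Valiant (2011) and Jiao et al. (2018). Like the latter, we estimate a polynomial approximation without bias. Our polynomial is in the probability that a batch of observations misses an outcome. Combined with the splitting of outcomes from Diakonikolas & Kane (2016), this removes the need to treat rare and frequent outcomes separately.

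## 2 The comparison problem and the theorem

Let $\Delta_N$ be the set of distributions on $[N]=\{1,\dots,N\}$, and let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Logarithms are natural. A selector knows $q_0,q_1\in\Delta_N$, sees $m$ independent draws from an unknown $p\in\Delta_N$, and returns a possibly randomized index $\widehat i\in\{0,1\}$. Write $\mathsf C_N(c,\varepsilon,\delta)$ for the least $m$ at which some selector achieves

$$\mathbb P\Big\{\mathrm{TV}(p,q_{\widehat i})\le c\min_{i}\mathrm{TV}(p,q_i)+\varepsilon\Big\}\ge 1-\delta\qquad\text{for all }p,q_0,q_1\in\Delta_N. \tag{1}$$

**Theorem 1 (The cost of a factor below three).** *Fix $c\in[1,3)$ and put $g=(3-c)^2/[4(c+5)]$. For all fixed $\varepsilon\in(0,g)$ and $\delta\in(0,1/2)$,*

$$\mathsf C_N(c,\varepsilon,\delta)=\Theta_{c,\varepsilon,\delta}\Big(\frac N{\log N}\Big)\qquad\text{as }N\to\infty .$$

*For even $N$, candidates with just two probability values attain the lower bound. Moreover, $\mathsf C_N(3,\varepsilon,\delta)=O(\varepsilon^{-2}\log(1/\delta))$ uniformly over all $N$, $\varepsilon>0$, and $\delta\in(0,1/2)$.*

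This contains Theorem 1 of Anonymous (2026), where the rate is stated for $\varepsilon\le g/4$ and $\delta=1/3$. Table 1 compares the proofs.

*Table 1: The tools used at each step.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Matching moments | Size biasing, Markov's polynomial inequality, Hahn–Banach, Riesz | Lagrange's formula |
| Staying near the initial laws | Inverse weighting, rescaling, Wasserstein bounds | A ratio of binomial coefficients |
| Comparing the samples | Poisson mixtures, then conversion to a fixed sample | Rejection sampling |
| Estimating TV | Cited from Jiao et al. (2018) | Proved in Appendix A |

### 2.1 Why factor three needs few observations

We recall the classical argument. Let $A=\{x:q_0(x)>q_1(x)\}$, let $\widehat p(A)$ be its sample frequency, and choose $\widehat i$ to minimize $|q_i(A)-\widehat p(A)|$. If $q_j$ is a closest candidate to $p$, then

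$$\mathrm{TV}(q_{\widehat i},q_j)=|q_{\widehat i}(A)-q_j(A)|\le2|q_j(A)-\widehat p(A)|\le 2\,\mathrm{TV}(p,q_j)+2|\widehat p(A)-p(A)|.$$

When $m\ge2\varepsilon^{-2}\log(2/\delta)$, Hoeffding's inequality shows that the final term exceeds $\varepsilon$ with probability at most $\delta$. The triangle inequality gives (1) with $c=3$.

### 2.2 Estimating both distances gives the upper bound

**Proposition 2 (Estimating TV).** *Fix $\varepsilon\in(0,1]$. Given $q\in\Delta_N$ and $O(\varepsilon^{-2}N/\log N)$ draws from $p$, one can estimate $\mathrm{TV}(p,q)$ within $\varepsilon/2$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $p$ and $q$.*

The proof is in Appendix A. Apply the proposition to both candidates and return the one with the smaller estimate. For large $N$, this achieves (1) with $c=1$, and hence with every $c\ge1$.

## 3 The initial laws and their ranking gap

The lower bound starts from the example of Bousquet et al. (2019), in the form given by Anonymous (2026). Set

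$$\beta=\frac{3-c}{2(c+1)}\in(0,\tfrac12],\qquad a=1-\beta,\qquad b=1+\beta .$$

Take $N$ even. The candidate $q_0$ equals $a/N$ on the first half of $[N]$ and $b/N$ on the second, and $q_1$ is the reverse. Let $U_0$ and $V_0$ have the laws

$$U_0\sim\frac1b\,\delta_a+\frac\beta b\,\delta_2,\qquad V_0\sim\frac1b\,\delta_b+\frac\beta b\,\delta_0,$$

where $\delta_z$ is the point mass at $z$. Both have mean 1. Direct calculation gives

$$r_{\rm good}:=\frac{\mathbb E|U_0-a|+\mathbb E|V_0-b|}4=\frac\beta2,\qquad r_{\rm bad}:=\frac{\mathbb E|U_0-b|+\mathbb E|V_0-a|}4=\frac{\beta(3-\beta)}{2(1+\beta)} . \tag{2}$$

These will approximate the distances from the target to the better and the worse candidate. Since $(c+1)\beta=(3-c)/2$ and $\beta/(1+\beta)=(3-c)/(c+5)$,

$$r_{\rm bad}-c\,r_{\rm good}=\frac{\beta\,\big(3-c-(c+1)\beta\big)}{2(1+\beta)}=g. \tag{3}$$

Now consider the quartic

$$S(t)=t(t-a)(t-b)(t-2).$$

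Its derivatives at $0,a,b,2$ are $-2ab,\ 2ab\beta,\ -2ab\beta,\ 2ab$. Therefore

$$\frac{2a\beta}{S'(z)}=\mathbb P(U_0=z)-\mathbb P(V_0=z)\qquad\text{for }z\in\{0,a,b,2\}. \tag{4}$$

## 4 Matching moments by adding roots

We apply the formula in (4) to a polynomial with more roots.

**Lemma 3 (Explicit weights).** *For every $K\ge8$ and integer $L\ge1$, there are random variables $U\in[a,KL^2]$ and $V\in[0,KL^2]$ such that*

1. *$\mathbb EU^k=\mathbb EV^k$ for $k=0,\dots,L$;*
2. *whenever $|f(t)|\le t+2$ for all $t\ge0$,*
$$\mathbb Ef(U)=\mathbb Ef(U_0)+O(1/K),\qquad \mathbb Ef(V)=\mathbb Ef(V_0)+O(1/K).$$

*The implied constants are absolute. In particular, they do not depend on $L$.*

The next two subsections prove the two parts.

### 4.1 Interpolation matches the moments

Define

$$R(t)=\prod_{j=1}^L\Big(1-\frac t{Kj^2}\Big),\qquad P=SR,\qquad w(z)=\frac{2a\beta}{P'(z)},$$

where $z$ ranges over the $L+4$ simple roots of $P$. For $0\le k\le L$, compare the coefficients of $t^{L+3}$ in Lagrange's formula

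$$t^k=\sum_z z^k\,\frac{P(t)}{(t-z)P'(z)}.$$

This gives $\sum_z w(z)z^k=0$. By the case $k=0$, the positive and negative parts $w^+$ and $w^-$ have the same total mass $Z$. Let $U$ have law $w^+/Z$ and let $V$ have law $w^-/Z$. Their moments agree through order $L$. Since $w(0)<0$, the variable $U$ is at least $a$.

### 4.2 The added roots carry little weight

At a root $z$ of $S$, we have $P'(z)=S'(z)R(z)$ and

$$1\ge R(z)\ge1-\frac2K\sum_{j\ge1}j^{-2}\ge1-\frac4K .$$

So $w(z)$ is the quantity in (4) multiplied by a factor in $[1,1+8/K]$. In particular, $Z\ge1$.

At a root $z=Kj^2$, we have $P'(z)=S(z)R'(z)$ and $S(z)\ge(z/2)^4$. Also,

$$z|R'(z)|=\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{|i-j|\,(i+j)}{i^2}=(j-1)!\,(L-j)!\cdot\frac{(L+j)!}{2j\cdot j!}\cdot\frac{j^2}{(L!)^2}=\frac{\binom{2L}{L}}{2\binom{2L}{L+j}}\ge\frac12 .$$

Hence $|w(z)|=O(z^{-3})$, and the sum of $(z+2)|w(z)|$ over the added roots is $O(K^{-2}\sum_j j^{-4})=O(K^{-2})$.

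For $f$ as in the lemma, the two estimates give

$$\sum_zw^+(z)f(z)=\mathbb Ef(U_0)+O(1/K),\qquad \sum_zw^-(z)f(z)=\mathbb Ef(V_0)+O(1/K).$$

Taking $f=1$ shows that $Z=1+O(1/K)$. Dividing by $Z$ completes the proof of Lemma 3. ∎

## 5 From the weights to the sample lower bound

Let $K\ge8$ be a constant, chosen below, and put

$$L=\lceil\log N\rceil,\qquad B=KL^2 .$$

Take $U,V$ from Lemma 3. In world 0, the weights $W_1,\dots,W_N$ are independent, distributed as $U$ on the first half of $[N]$ and as $V$ on the second. World 1 reverses the halves. In either world, the target is

$$p_x=\frac{W_x}{N\overline W},\qquad \overline W=\frac1N\sum_xW_x .$$

Half of the weights are at least $a\ge1/2$, so $\overline W\ge1/4$ always. Write $\mathbb P_i$ for probability in world $i$, and fix a selector that satisfies (1) with $m$ observations.

### 5.1 A valid selector identifies the world

Work in world 0 and put $D_i=\frac12\|W/N-q_i\|_1$. Apply Lemma 3 to the functions $t$, $|t-a|$, and $|t-b|$. By (2), the means of $\overline W,D_0,D_1$ are within $O(1/K)$ of $1,r_{\rm good},r_{\rm bad}$, respectively.

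Each of these three variables is a sum of $N$ independent terms in $[0,B/N]$, so its variance is at most $B^2/N=o(1)$. By Chebyshev's inequality, all three lie within $1/K$ of their means with probability $1-o(1)$. On that event $\|p-W/N\|_1=|1-\overline W|=O(1/K)$, and (3) gives

$$\mathrm{TV}(p,q_1)-c\,\mathrm{TV}(p,q_0)\ge g-O(1/K).$$

Choose $K=K(c,\varepsilon)$ so that the right side exceeds $\varepsilon$. The output 1 then violates the inequality in (1). World 1 is symmetric, so averaging (1) over the weights yields

$$\mathbb P_0(\widehat i=0)-\mathbb P_1(\widehat i=0)\ge1-2\delta-o(1). \tag{5}$$

### 5.2 A table of coins hides the world

Given the weights, draw a table of independent coins

$$\xi_{x,k}\sim\mathrm{Bernoulli}(W_x/B),\qquad x\in[N],\ k\ge1.$$

Generate the observations by rejection sampling. Each step proposes an independent uniform $x\in[N]$, reads the next unused coin in row $x$, and accepts $x$ if that coin is 1. Given the weights, the steps are independent, and each accepts the outcome $x$ with probability $W_x/(NB)$. The accepted outcomes are thus independent draws from $p$. Stop after $m$ acceptances and pass them to the selector.

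The first $L$ columns of the table have the same law in both worlds. Indeed, the rows are independent, and row $x$ begins with a given length-$L$ pattern containing $s$ ones with probability

$$\mathbb E\big[(W_x/B)^s(1-W_x/B)^{L-s}\big].$$

This depends only on the first $L$ moments of $W_x$, which $U$ and $V$ share.

Let $E$ be the event that the sampler stops without reading beyond column $L$. The event $E\cap\{\widehat i=0\}$ is determined by the first $L$ columns, the proposals, and the selector's own randomness. These three are independent, and each has the same law in both worlds. The event therefore has the same probability in both, and

$$\mathbb P_0(\widehat i=0)-\mathbb P_1(\widehat i=0)\le\mathbb P_0(E^c). \tag{6}$$

### 5.3 Counting the observations the table supplies

Let $M=\lfloor NL/8\rfloor$. If $E$ fails, then the sampler takes more than $M$ steps, or some outcome occurs at least $L$ times among the first $M$ proposals.

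Given the weights, a step accepts with probability $\overline W/B\ge1/(4B)$. The expected number of steps is therefore at most $4Bm$, and Markov's inequality bounds the probability of the first alternative by $4Bm/M$. By a union bound and $N\le e^L$, the second has probability at most

$$N\binom ML N^{-L}\le N\Big(\frac{eM}{NL}\Big)^L\le\Big(\frac{e^2}8\Big)^L=o(1).$$

Together with (5) and (6), this gives $4Bm/M\ge1-2\delta-o(1)$, that is,

$$m\ge\frac{1-2\delta-o(1)}{32K}\cdot\frac N{\log N}.$$

For odd $N$, use this construction on $N-1$ outcomes and give the last outcome probability zero. With Section 2, this proves Theorem 1. ∎

## 6 Conclusion and the origin of the rate

The proof explains the evaluator's sample cost by a count. With $L$ matched moments, $NL$ coins can be read without learning which model is better. Matching those moments at the squares makes the largest weight of order $L^2$, so one observation consumes order $L^2$ coins. The table thus yields order $N/L$ uninformative observations, provided that no row runs out. Taking $L$ of order $\log N$ secures this for all $N$ rows at once.

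## AI use statement

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## References

Anders Aamand, Maryam Aliakbarpour, Justin Y. Chen, and Sandeep Silwal. How fast can you find a good hypothesis? In *COLT*, 2026. arXiv:2509.03734.

Anonymous. The sample cost of accurate model comparison in total variation, 2026. Submitted to ICLR 2027.

Olivier Bousquet, Daniel Kane, and Shay Moran. The optimal approximation factor in density estimation. In *COLT*, pp. 318–341, 2019.

Mark Bun and Justin Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities, 2013. arXiv:1302.6191.

T. Tony Cai and Mark G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2):1012–1041, 2011.

Clément L. Canonne, Ilias Diakonikolas, Daniel M. Kane, and Sihan Liu. Near-optimal bounds for testing histogram distributions, 2022. arXiv:2207.06596.

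Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Ilias Diakonikolas and Daniel M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016. arXiv:1601.05557.

Jiantao Jiao, Yanjun Han, and Tsachy Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10):6672–6706, 2018.

Robert Špalek. A dual polynomial for OR, 2008. arXiv:0803.4516.

J. Michael Steele. An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics*, 14(2):753–758, 1986.

Gregory Valiant and Paul Valiant. The power of linear estimators. In *FOCS*, pp. 403–412, 2011.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

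Yannis G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13(2):768–774, 1985.

## A Estimating TV from first appearances

We prove Proposition 2 from two classical facts.

- **Jackson's theorem** (DeVore & Lorentz, 1993, Chapter 7). There is an absolute constant $J$ such that, for every integer $\ell\ge1$, each even, $2\pi$-periodic, $\Lambda$-Lipschitz function is uniformly within $J\Lambda/\ell$ of a cosine polynomial $\sum_{k=0}^\ell\alpha_k\cos k\theta$.
- **The Efron–Stein inequality** (Steele, 1986). If a function of $m$ independent variables changes by at most $h$ when any one variable is changed, then its variance is at most $mh^2/2$.

**Splitting the outcomes.** Divide each outcome $x$ into $\lfloor Nq_x\rfloor+1$ equal parts, and send each observation of $x$ to an independent uniformly chosen part. This preserves $\mathrm{TV}(p,q)$. We may therefore assume that there are at most $2N$ outcomes and that every $q_x\le1/N$. The quantity to estimate is $\mathrm{TV}(p,q)=\sum_x(q_x-p_x)_+$. Set

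$$\ell=\Big\lfloor\frac{\log N}3\Big\rfloor,\qquad n=\Big\lceil\Big(\frac{16J}{\varepsilon\ell}\Big)^2N\Big\rceil,\qquad m=n\ell=O\Big(\frac{N}{\varepsilon^2\log N}\Big).$$

Take $N$ large enough that $\ell\ge1$ and $m\le N/4$.

**Approximating one term.** The function

$$F_x(\theta)=\big(q_x-1+|\cos\theta|^{1/n}\big)_+$$

is continuous, even, and $2\pi$-periodic, with values in $[0,1/N]$. It equals $(q_x-p_x)_+$ when $\cos\theta=(1-p_x)^n$. Wherever $F_x>0$, we have $\cos^2\theta\ge(1-1/N)^{2n}\ge1-2n/N\ge1/2$. At these points $\tan^2\theta\le4n/N$, and so

$$|F_x'(\theta)|\le\frac{|\tan\theta|}n\le\frac2{\sqrt{nN}} .$$

Thus $F_x$ is $2/\sqrt{nN}$-Lipschitz. Jackson's theorem gives a cosine polynomial of degree at most $\ell$, not depending on $p$, whose distance from $F_x$ is at most $2J/(\ell\sqrt{nN})\le\varepsilon/(8N)$.

This polynomial is bounded by $2/N$, so its Fourier coefficients satisfy $|\alpha_k|\le4/N$. Write $\cos k\theta=T_k(\cos\theta)$. By the Chebyshev recurrence $T_{k+1}(y)=2yT_k(y)-T_{k-1}(y)$, the absolute values of the coefficients of $T_k$ sum to at most $3^k$. Expanding in powers of $\cos\theta$ therefore gives numbers $\gamma_{x,k}$, not depending on $p$, with

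$$\Big|\sum_{k=0}^\ell\gamma_{x,k}(1-p_x)^{kn}-(q_x-p_x)_+\Big|\le\frac\varepsilon{8N},\qquad\sum_{k=0}^\ell|\gamma_{x,k}|\le\frac{6\cdot3^\ell}N . \tag{7}$$

**The estimator.** Define

$$\widehat d=\sum_x\sum_{k=0}^\ell\gamma_{x,k}\,\mathbf 1\{x\text{ is absent from the first }kn\text{ observations}\}.$$

The indicator has mean $(1-p_x)^{kn}$. Summing the first bound in (7) over at most $2N$ outcomes shows that the bias is at most $\varepsilon/4$.

Changing one observation affects the terms of at most two outcomes, so it changes $\widehat d$ by at most $12\cdot3^\ell/N$. Since $m\le N$ and $9^\ell\le N^{3/4}$, the Efron–Stein inequality gives

$$\operatorname{Var}\widehat d\le\frac{72\,m\,9^\ell}{N^2}\le72\,N^{-1/4}.$$

By Chebyshev's inequality, $|\widehat d-\mathrm{TV}(p,q)|\le\varepsilon/2$ with probability $1-O(\varepsilon^{-2}N^{-1/4})$, uniformly in $p$ and $q$. ∎
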